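# The Limits of Cost Propagation in Cyclic Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian knowledge base (BKB) with cycles, the cost-sharing heuristic is the solution of a system of min-linear equations, like the Bellman equations of a Markov decision process. Shimony, Domshlak and Santos observed that propagating costs through the graph need not terminate, and turned to linear programming. We determine what *any* propagation scheme can achieve, where a scheme is an arbitrary straight-line program of nondecreasing real operations on two arguments. For systems of size $N$, exact evaluation with Borel operations takes $2^{\Theta(N)}$ operations in the worst case, even when ordinary propagation converges at a fixed geometric rate. Evaluation to polynomially many bits takes $N^{\Theta(\log N)}$ operations. The latter upper bound is a form of value iteration that is quasi-polynomial even when the horizon is exponential. The matching lower bound holds for additive error below $1/2$ and weights of $O(\log^3N)$ bits. Thus no monotone scheme matches the polynomial running time of linear programming. All bounds are unconditional.

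## 1 INTRODUCTION

Cost-sharing [1] is an admissible heuristic for finding least-cost proofs in AND/OR graphs. Each node divides its cost among the nodes that may use it, and on an acyclic graph one pass computes all the costs. Shimony, Domshlak and Santos [18] extended the heuristic to BKBs, whose graphs may have cycles, by reading its definition as a system of equations. They gave an example on which propagation runs forever, and solved the system by linear programming instead.

Their example defeats one way of propagating costs. A better scheme might keep auxiliary messages, eliminate cycles algebraically, cluster nodes, or round intermediate values. These devices share one feature: raising an input cost never lowers an intermediate result. We ask whether any scheme with this feature can replace the linear program. The same question arises for Markov decision processes (MDPs), where linear programming is polynomial but value iteration can be exponential [12].

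Earlier work leaves a wide gap. Lower bounds for dynamic programming mostly concern $(\min,+)$ or $(\max,+)$ circuits for combinatorial problems [10, 11]. Hertrich and Stargalla [7] recently added positive scaling to that model. Arbitrary nondecreasing operations were introduced by Pudlák [15], and strong bounds are known for certain Boolean functions [4, 15]. We know of no superpolynomial bound in this model for Bellman equations. On the algorithmic side, the closest result is that of Chatterjee, JafariRaviz, Saona and Svoboda [2]. They combine value iteration with guessed values, and obtain a subexponential number of updates for Markov chains, which have no minimization.

We close the gap, up to the constants in the exponents. Approximate evaluation is possible with $N^{O(\log N)}$ operations (Theorem 1) and requires $N^{\Omega(\log N)}$ (Theorem 2). Exact evaluation requires $2^{\Omega(N)}$ operations (Theorem 3), which enumeration of policies achieves. The upper bounds cover general min-linear systems, and the lower bounds already hold for cost-sharing in BKBs.

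Several ideas are borrowed. Nested bisection on guessed values appears in [2, 3], and a recursion that halves a size bound appears in Parys's algorithm for parity games [14]. Our contribution there is to show that logarithmically many nested guesses always suffice. The approximate lower bound follows the lifting method of Garg, Göös, Kamath and Sokolov [4], with ingredients from [6, 13], and tracks depth as well as size, as in [16]. Its new parts are a hard random walk on the hypercube, and a lifting whose number of copies does not depend on the range of the variables.

Section 2 defines the equations and the schemes. Section 3 gives the algorithm. Section 4 constructs the knowledge bases used for the lower bounds, which are proved in Sections 5 and 6.

## 2 COST-SHARING AND PROPAGATION

### 2.1 THE COST-SHARING EQUATIONS

We use the knowledge graphs of [18], and call their S-nodes *rules*.

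**Definition 1** *A* BKB *has a finite set of I-nodes, partitioned into random variables (RVs), and a finite set of rules. The I-nodes of an RV are its* values. *A rule $a$ has an I-node as its* head, *a set of I-nodes as its* tail, *and a weight $w(a)>0$. No tail contains another value of the head's RV. Any two rules with the same head have different values of some RV in their tails.*

As in [18], normalization of probabilities plays no role. We assume that every I-node heads some rule. Let $k(u)$ be the largest number of mutually consistent heads of rules that use $u$, that is, the number of RVs to which these heads belong. After eliminating the costs of rules and edges, the cost-sharing equations are

$$c(v)=\min_{a:\ \mathrm{head}(a)=v}\Big(w(a)+\sum_{u\in \mathrm{tail}(a)}\frac{c(u)}{k(u)}\Big).\tag{1}$$

**Definition 2** *A* min-linear system *is an equation $x=F(x)$ in $n$ unknowns, where*

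$$F_v(x)=\min_{a:\ \mathrm{head}(a)=v}\Big(w(a)+\sum_u p_{au}x_u\Big),\qquad w(a)>0,\quad p_{au}\ge0 .$$

*Its* size *$N$ is the number of rules plus the number of nonzero coefficients.*

This includes (1), as well as discounted and stochastic shortest path MDPs with positive costs. The map $F$ is nondecreasing. Since weights are positive, in every coordinate

$$F(\gamma x)>\gamma F(x)\ \text{ if }0<\gamma<1,\qquad F(\gamma x)<\gamma F(x)\ \text{ if }\gamma>1.\tag{2}$$

**Lemma 1** *If $x\le F(x)$, $F(y)\le y$ and $y\ge0$, then $x\le y$. In particular, there is at most one nonnegative solution.*

Proof: We have $y\ge F(y)>0$. Suppose that $\gamma=\max_v x_v/y_v$ exceeds 1 and is attained at $v$. Then $x_v\le F_v(x)\le F_v(\gamma y)<\gamma y_v=x_v$, a contradiction. $\square$

We consider only systems that have a nonnegative solution, and denote it by $c$.

### 2.2 PROPAGATION SCHEMES

**Definition 3** *A* propagation scheme *for a system is a straight-line program whose inputs are the weights and arbitrary real constants. Each* gate *applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to two earlier values. The* size *of the scheme is its number of gates.*

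These are the monotone real circuits of [15], with real inputs. The scheme may depend arbitrarily on the graph and the coefficients, and every gate may use a different function.

The cyclic part of the example in [18] is

$$c_1=\min(w_1,\ w_2+c_2/2),\qquad c_2=\min(w_4,\ w_3+c_1/2).$$

For $w=(10,1,1,5)$, repeated updating approaches $c_1=c_2=2$ without arriving. Nevertheless, a small exact scheme exists:

$$c_1=\min\big(w_1,\ w_2+\tfrac12w_4,\ \tfrac43w_2+\tfrac23w_3\big).$$

The same can be done in general. A *policy* $\sigma$ chooses one rule for each head, giving a linear system $x=w_\sigma+P_\sigma x$. If $P_\sigma$ has spectral radius below 1, the solution is linear in $w$ with nonnegative coefficients, and it is at least $c$ by Lemma 1. A policy attaining the minima at $c$ has $P_\sigma c<c$, so it is one of these. Minimizing over these policies gives an exact scheme of size $2^{O(N)}$.

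## 3 A QUASI-POLYNOMIAL SCHEME

In this section all weights are at least 1, and $c\le M=2^B$. We use a precision $\eta$, which is a power of two, and an iteration count $T$. Both are fixed later.

### 3.1 THE ALGORITHM

Procedure $\mathrm{Solve}_i(J,x)$ receives a set $J$ of *pinned* unknowns and a vector $x\in[0,M]^n$. Let $\mathrm{Sweep}_i(J,x)$ be the result of applying $\mathrm{Solve}_i(J,\cdot)$ to $x$ successively $T$ times. Set $\mathrm{Solve}_0(J,x)=x$. For $i\ge1$ the procedure is:

1. For each $s\notin J$, set $h=M$, and for $\delta=M/2,M/4,\dots,\eta$ do:

   (a) Let $\theta=h-\delta$, and let $y$ be $x$ with coordinate $s$ replaced by $\theta$.

   (b) Compute $g=F_s\big(\mathrm{Sweep}_{i-1}(J\cup\{s\},y)\big)$.

   (c) Replace $h$ by $\min\big(h,\ \max(\theta,\ \delta\lceil g/\delta\rceil)\big)$.

   After the last $\delta$, put $x'_s=\min(x_s,h)$.

2. Put $x'_s=x_s$ for $s\in J$, and return $\mathrm{Sweep}_{i-1}(J,x')$.

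The control flow does not depend on the weights, and every operation is nondecreasing, so this is a propagation scheme. The result lies between $0$ and $x$.

Each $\theta$ is a positive multiple of $\delta$. Step (c) therefore sets $h=\theta$ if $g\le\theta$, in which case we say that $\theta$ is *accepted*, and otherwise leaves $h$ unchanged. Step 1 is thus a bisection. When it ends, $h-\eta$ is either 0 or a rejected guess.

We first check that wrong guesses do no harm.

**Lemma 2** *If $0\le\ell\le x$ and $\ell_v\le F_v(\ell)$ for all $v\notin J$, then $\mathrm{Solve}_i(J,x)\ge\ell$.*

Proof: We use induction on $i$, the case $i=0$ being trivial. Consider a guess $\theta<\ell_s$, and put $\gamma=\theta/\ell_s$. Then $\gamma\ell\le y$, and (2) gives $F_v(\gamma\ell)>\gamma\ell_v$ for $v\notin J$. By induction, the sweep in (b) returns at least $\gamma\ell$. Hence $g\ge F_s(\gamma\ell)>\theta$, and the guess is rejected. It follows that $x'\ge\ell$, and the induction hypothesis applies to step 2. $\square$

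### 3.2 WHY FEW PINS SUFFICE

Consider a Markov chain that is killed with positive probability at every state. The next lemma says that removing one suitable state confines all slow behavior to sets of half the size. The energy comparison in its proof is standard; see [5].

**Lemma 3** *Every set $A$ of $m\ge1$ states contains a state $s$ such that $A'=A\setminus\{s\}$ has a partition with the following properties. Each part has at most $m/2$ states. From any start in $A'$, the expected number of exits from parts, up to the time the chain leaves $A'$, is at most $2m^3$.*

Proof: Merge killing and all states outside $A$ into one state $\bot$, and let $\bot$ move to a uniform state of $A$. The resulting chain $Q$ is irreducible. Let $\mu$ be its stationary distribution, and put $f(u,v)=\mu_uQ_{uv}$.

For $t\ge0$, let $G_t$ be the undirected graph that joins distinct $u,v$ when $\max(f(u,v),f(v,u))>t$. Each $G_t$ has at most one component containing more than half of $A$, and these components are nested as $t$ varies. Choose $s\in A$ belonging to all of them.

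For $v\in A'$, let $b(v)>0$ be the least $t$ for which the component of $v$ in $G_t$ misses $\{s,\bot\}$. Call that component $A_v$. If $u\in A_v$, then $u$ and $v$ share a component for all $t\le b(v)$, so $A_u=A_v$. These sets therefore partition $A'$. They miss $s$, so each has at most $m/2$ states.

Fix $v\in A'$. Let $\phi(u)$ be the probability of reaching $v$ from $u$ before $\{s,\bot\}$. Then $p=1-(Q\phi)(v)$ is the probability of reaching $\{s,\bot\}$ from $v$ without returning. By stationarity,

$$\mu_vp=\sum_u\mu_u\phi(u)\big(\phi(u)-(Q\phi)(u)\big)=\frac12\sum_{u,u'}f(u,u')\big(\phi(u)-\phi(u')\big)^2 .$$

There is a path of at most $m$ edges from $v$ to $\{s,\bot\}$, each carrying flow at least $b(v)$ in some direction. Along it, $\phi$ goes from 1 to 0. By Cauchy–Schwarz, $\mu_vp\ge b(v)/2m$.

The expected number of visits to $v$ before leaving $A'$ is thus at most $1/p\le 2m\mu_v/b(v)$. For $u\notin A_v$ we have $f(v,u)\le b(v)$, so a visit is followed by an exit from $A_v$ with probability at most $m\,b(v)/\mu_v$. Each $v$ therefore contributes at most $2m^2$ expected exits. $\square$

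The algorithm never has to find this state or this partition.

**Theorem 1** *Every min-linear system of size $N$ with $n\ge2$ unknowns has, for every integer $B\ge1$, a propagation scheme of size $N(nB)^{O(\log n)}$ with the following property. Whenever all weights are at least 1 and $c\le2^B$, its output $x$ satisfies $c\le x\le c+2^{-B}$.*

Proof: Run $\mathrm{Solve}_i(\emptyset,(M,\dots,M))$ with $i=\lfloor\log_2n\rfloor+1$ and $T=4n^3\log_2(2M/\eta)$. By Lemma 2 the output is at least $c$.

For the upper estimate, fix a policy with $c=w_\sigma+P_\sigma c$, and put $Q_{vu}=(P_\sigma)_{vu}c_u/c_v$. The row sums of $Q$ are at most $1-1/M$, so $Q$ is a Markov chain with killing. For any vector $x$ write $\hat x_v=x_v/c_v-1$. Then

$$\widehat{F(x)}\le Q\hat x,$$

and $-1\le\hat x\le M$ for $x\in[0,M]^n$. For a set $A$ and a vector $e$, let $(H_Ae)_v$ be the expected value of $e$ at the first state outside $A$, starting from $v$. A killed walk contributes 0.

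Put $\varepsilon_i=(5MT)^i\eta$. We claim that, for every $i$, $J$ and $x$, the result $x^*=\mathrm{Solve}_i(J,x)$ satisfies

$$\hat x^*\le H_A\hat x+\varepsilon_i\qquad\text{for every }A\text{ with }A\cap J=\emptyset,\ |A|<2^i.\tag{3}$$

For $A=\emptyset$, and hence for $i=0$, this follows from $x^*\le x$. Otherwise take $s$, $A'$ and the partition from Lemma 3. Each part has fewer than $2^{i-1}$ states.

*The sweeps.* Let $E$ be the substochastic operator that acts as $H_{A_v}$ on each part $A_v$, and as the identity outside $A'$. By induction, a call of $\mathrm{Solve}_{i-1}$ with pins $J$ or $J\cup\{s\}$ turns $\hat y$ into at most $E\hat y+\varepsilon_{i-1}$.

By Lemma 3 and Markov's inequality, the walk is still in $A'$ after $4n^3$ exits with probability at most $1/2$, from any start. After $T$ exits the probability is at most $\eta/2M$, so $E^T\hat y\le H_{A'}\hat y+\eta$. A sweep therefore turns $\hat y$ into at most

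$$H_{A'}\hat y+\zeta,\qquad\text{where }\zeta=T\varepsilon_{i-1}+\eta.\tag{4}$$

*The bisection at $s$.* Let $e=H_A\hat x$. Then $e=H_{A'}e$, $e_s=(Qe)_s$, and $e_s\ge-1$. Consider a guess $\theta=c_s(1+e_s+t)$ with $t\ge M\zeta$. Outside $A'$ we have $\hat y\le e+t$, so (4) gives

$$g/c_s-1\le e_s+(1-1/M)(t+\zeta)\le e_s+t .$$

The guess is accepted. Consequently the bisection ends with $h\le c_s(1+e_s+M\zeta)+\eta$.

Since $c_s\ge1$, we get $\hat x'\le e+M\zeta+\eta$ outside $A'$. Applying (4) to step 2 gives $\hat x^*\le e+(M+1)\zeta+\eta\le e+\varepsilon_i$. This proves (3).

*The parameters.* In the outermost call take $A$ to be the set of all unknowns, so that $H_A=0$. The output is at most $c+M(5MT)^i\eta$. The error is at most $2^{-B}$ for a choice with $\log(1/\eta)=O((B+\log n)\log n)$. Each call makes $(nB)^{O(1)}$ recursive calls and uses $N(nB)^{O(1)}$ other gates, and the recursion has depth $O(\log n)$. $\square$

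For (1), Cramer's rule bounds $c$ by $2^{\mathrm{poly}(N)}$ times the largest weight. Weights below 1 are handled by rescaling. Hence weights and answers with polynomially many bits need only $N^{O(\log N)}$ gates. Subtracting $2^{-B}$ from the output gives an underestimate, as admissibility requires.

## 4 HARD KNOWLEDGE BASES

### 4.1 THE CONSTRUCTION

Take a $d$-regular graph on a set $V$ of $m$ vertices, with a distinguished vertex $o$. Let $P$ be a symmetric matrix that is positive on adjacent pairs and zero elsewhere. Assume that its entries are multiples of $2^{-L}$ and that all its row sums equal $1-\lambda$, where $0<\lambda<1$.

The BKB $\mathcal K(P,r)$ has an evidence I-node $e$, forming an RV by itself. Every other RV has values $1,\dots,r$. We say that an RV *copies* a set of RVs if each of its values $i$ has a single rule, of weight 1, whose tail consists of value $i$ of each RV in the set.

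1. For each $v\in V$ create an RV $X_v$. The numbers $P_{uv}$, for $u$ adjacent to $v$, and the number $\lambda$ sum to 1. By Kraft's equality, there is a full binary tree with one leaf at depth $t$ for each term $2^{-t}$ in their binary expansions. Make $X_v$ its root, and make every other tree node an RV that copies its parent.

2. For each ordered adjacent pair $(u,v)$, an RV $C_{uv}$ copies the leaves for $P_{uv}$ in the tree of $v$. An RV $C_e$ copies the leaves for $\lambda$ in the tree of $o$.

3. For each such pair create an RV $Y_{uv}$. For all $i,j$, add a rule with head $Y_{uv}=i$, tail $\{C_{uv}=j\}$ and weight $w_{uv}^{ij}$. Let $X_u$ copy the $d$ RVs $Y_{uv}$.

4. For each $j$, add a rule with head $e$, tail $\{C_e=j\}$ and weight $w_e^j$.

Definition 1 is satisfied, and the size is $O(md(r^2+rL))$. Values of internal tree nodes have $k=2$. All other I-nodes that occur in tails have $k=1$. Writing $c_{u,i}$ for the cost of $X_u=i$, equations (1) reduce to

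$$c_{u,i}=\kappa_u+\sum_{v\sim u}\min_j\big(w^{ij}_{uv}+P_{uv}c_{v,j}\big),\qquad c(e)=\kappa_e+\min_j\big(w^j_e+\lambda c_{o,j}\big),\tag{5}$$

where the positive constants $\kappa$ depend only on $P$. The equations for $c_{u,i}$ define a contraction, so a positive solution exists. They also describe an MDP: at $(u,i)$, chance selects $v$ with probability $P_{uv}$ or stops, and then the controller selects $j$, pays $w^{ij}_{uv}/P_{uv}$ and moves to $(v,j)$.

One may want every rule to occur in some acyclic inference. To arrange this, give each RV a private on/off RV, whose values have rules of weight 1 with empty tails. Add "on" to the tails of the existing rules, and give each value a default rule with tail "off". If the default weights exceed all costs under consideration, only the constants in (5) change.

### 4.2 TEST WEIGHTS

A *block* for $u\in V$ is a vector $z_u$ with one entry $z_u(v)$ for each neighbor $v$. We write $\bar z_u$ for the sum of its entries. Fix $U\ge1$ and put $W=dU+1$. We use two kinds of weightings, built from blocks with entries in $[0,U]$ and a number $t\in[0,1]$.

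A *column* $(y,t)$ has a block $y_{u,i}$ for every *cell* $(u,i)\in V\times[r]$. Its weights are

$$w^{ij}_{uv}=W+y_{u,i}(v)-P_{uv}\bar y_{v,j},\qquad w_e^j=W+t-\lambda\bar y_{o,j}.$$

A *row* $(\pi,x,t)$ has a map $\pi:V\to[r]$ and a block $x_u$ for every $u$. Its weights are

$$w^{\pi(u)\pi(v)}_{uv}=W+x_u(v)-P_{uv}\bar x_v,\qquad w_e^{\pi(o)}=W+t-\lambda\bar x_o,$$

and all other $w_{uv}^{ij}$ and $w_e^j$ equal $2W$. All weights lie in $[1,2W]$.

Associate with $w_{uv}^{ij}$ and $w_e^j$, respectively, the *constraints*

$$z_u(v)\le P_{uv}\bar z_v,\qquad\qquad 1\le\lambda\bar z_o,\tag{6}$$

with *scopes* $\{u,v\}$ and $\{o\}$. Constants and fixed weights have empty scope.

**Lemma 4** *(a) There is a constant $c^0$ such that $c(e)=c^0+t$ for every column, and $c(e)\le c^0+t$ for every row.*

*(b) Suppose that the $t$ of a column exceeds that of a row by $\epsilon>0$, and that some input is smaller in the row than in the column. If $y_{u,\pi(u)}-x_u=\epsilon z_u$ on the scope of that input, then $z$ violates its constraint.*

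Proof: When all variable weights equal $W$, the solution of (5) does not depend on $i$. Call it $c^0_u$, and call the cost of the evidence $c^0$. For a column, substitution shows that $c_{u,i}=c_u^0+\bar y_{u,i}$ solves (5), and $c(e)=c^0+t$. For a row, take $j=\pi(v)$ in each minimum. The differences $\Delta_u=c_{u,\pi(u)}-c^0_u-\bar x_u$ satisfy $\Delta\le P\Delta$, so $\Delta\le0$ and $c(e)\le c^0+t$.

In (b), the input must be a weight selected by $\pi$. Its value in the column minus its value in the row is $\epsilon(z_u(v)-P_{uv}\bar z_v)$ or $\epsilon(1-\lambda\bar z_o)$. $\square$

### 4.3 THE WINDOW GAME

Constraints (6) have no common solution, since the first family gives $\bar z\le P\bar z$ and hence $\bar z\le0$. We will show that a small scheme exposes a violation while remembering few blocks at a time.

**Definition 4** *A position of the* $q$-window game *is a set $I\subseteq V$ with $|I|\le q$, together with integer blocks $z_u$ for $u\in I$. Initially $I=\emptyset$. In a round, the challenger names a set $I'$ with $|I'|\le2q$. The defender must extend the blocks to $I\cup I'$ so that all constraints with scope in $I\cup I'$ hold. The challenger then keeps at most $q$ vertices of $I'$ as the new window, and all other blocks are erased.*

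## 5 A LOWER BOUND FOR APPROXIMATE PROPAGATION

### 5.1 A WALK WITH MANY TIME SCALES

Let $V=\{0,1\}^d$ with $d$ large, let $R=2^{d^2}$, and write $u^j$ for $u$ with coordinate $j$ flipped. Set

$$P_{u,u^j}=p_j=(R-1)R^{-j}\qquad(j=1,\dots,d).$$

Then $\lambda=R^{-d}$ and $L=d^3$.

**Lemma 5** *For $q=\lfloor(d-2)/12\rfloor$, the defender survives $\lfloor R/4q\rfloor$ rounds, using entries of absolute value at most $R^{2d+2}$.*

Proof: Call a vertex *active* while it holds a block. The *level* of two distinct vertices is the largest coordinate in which they differ. The defender activates vertices one at a time. At most $3q$ are active together, and there are at most $R/2$ activations in all.

Each newly activated vertex $v$ receives a height $h_v$. If no other vertex is active, $h_v=1$. Otherwise choose an active $u_0$ whose level $j_0$ with $v$ is smallest, and put

$$h_v=h_{u_0}+2R^{j_0}.$$

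All heights lie in $[1,R^{d+1}]$. Call coordinate $j$ *free* for $v$ if, at the moment of activation, no active vertex has level $j$ with $v$.

We claim that after $t$ activations, any two active vertices $u,v$ of level $j$ satisfy:

(i) $|h_u-h_v|\le2R^j+2tR^{j-1}$, which is at most $3R^j$;

(ii) if $j$ is free for $u$, then $h_v\ge h_u+R^j$.

It suffices to check pairs consisting of the new vertex $v$ and an older vertex $u$. Their level $j$ is at least $j_0$ and is not free for $v$.

If $j>j_0$, then $u$ and $u_0$ also have level $j$. Both claims pass from $u_0$ to $v$, because $0\le h_v-h_{u_0}\le2R^{j-1}$.

If $j=j_0$, then $u$ and $u_0$ agree in coordinates $j,\dots,d$. By (i), $|h_u-h_{u_0}|\le3R^{j-1}$, so $|h_v-h_u-2R^j|\le3R^{j-1}$. As $t\ge2$ and $R\ge3$, both claims follow.

We now define the block of $v$. Put $\sigma_j=1$ if $j$ is free for $v$, and $\sigma_j=-3$ otherwise. Then $\sum_j\sigma_j\ge d-12q\ge2$. Start with the integers

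$$z_v(v^j)=R^dp_j(h_v+\sigma_jR^j).$$

Their sum is

$$R^d\Big(h_v-R^{-d}h_v+(R-1)\sum_j\sigma_j\Big)\ge R^dh_v .$$

Lower the first entry until $\bar z_v=R^dh_v$. All entries have absolute value at most $2dR^{2d+1}\le R^{2d+2}$.

Whenever $v$ and $v^j$ are both active, (i) and (ii) give $h_v+\sigma_jR^j\le h_{v^j}$. Hence $z_v(v^j)\le p_j\bar z_{v^j}$. Whenever $o$ is active, $\lambda\bar z_o=h_o\ge1$. $\square$

### 5.2 FROM SCHEMES TO CHALLENGERS

The defender's entries range over superpolynomially many values, so we cannot afford an RV value for each of them. The row blocks $x_u$ avoid this, by acting as random shifts.

In this subsection $P$ is arbitrary, and the integer $Z\ge1$ bounds the absolute values of the defender's entries. Put

$$K=(m+1)^3,\qquad r=2m^2K,\qquad U=8mdZ .$$

We use rows with $t=0$, columns with $t=1$, and blocks with entries in $\{0,\dots,U-1\}$. Regard these blocks as the group $\Gamma=\mathbb Z_U^d$. A row is then a tuple $a=(a_u)_{u\in V}$ with $a_u=(\pi(u),x_u)\in[r]\times\Gamma$. The *measure* of a set of rows or columns is its uniform probability.

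A nonempty set of rows is *$I$-dense* if its members agree on $I$ and, for every nonempty $J\subseteq V\setminus I$, each value of $a_J$ is taken by at most a fraction $(K/(r|\Gamma|))^{|J|}$ of its members. A row and a column *realize $z$ on $J$* if $y_{u,\pi(u)}=x_u+z_u$ in $\Gamma$ for all $u\in J$.

**Lemma 6** *(a) A set of rows of measure at least $K^{-q}$ has an $I$-dense subset for some $I$ with $|I|\le q$.*

*(b) Let $X$ be $I$-dense with $I\ne V$, and fix $z$. With probability at least $1-e^{-m}$, a random column realizes $z$ on $V\setminus I$ with some row of $X$.*

Proof: (a) Choose an inclusion-maximal $I$ for which some value of $a_I$ is taken by at least a fraction $(K/(r|\Gamma|))^{|I|}$ of the set. By maximality, the rows with this value form an $I$-dense set. Their measure is at least $K^{|I|-q}(r|\Gamma|)^{-|I|}$ and at most $(r|\Gamma|)^{-|I|}$. Thus $|I|\le q$.

(b) First let each cell hold each element of $\Gamma$ independently with probability $1/|\Gamma|$. A row *succeeds* if cell $(u,\pi(u))$ holds $x_u+z_u$ for every $u\notin I$.

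We use Janson's inequality [9, Theorem 2.18]. It says that a set with independently chosen elements contains no member of a given family with probability at most $\exp(-\mu^2/\bar\Delta)$. Here $\mu$ is the expected number of members contained, and $\bar\Delta$ is the expected number of ordered intersecting pairs of members contained, including equal pairs. For independent uniform $a,a'\in X$, density gives

$$\frac{\bar\Delta}{\mu^2}\le\sum_{\emptyset\ne J\subseteq V\setminus I}|\Gamma|^{|J|}\Pr[a_J=a'_J]\le\Big(1+\frac Kr\Big)^m-1\le\frac1m .$$

So no row succeeds with probability at most $e^{-m}$.

Now replace the contents of the cells, one at a time, by a single uniform element. Condition on all other cells. Either some row succeeds without the current cell, or success requires this cell to hold one of $b$ particular elements. In the second case the failure probability changes from $(1-1/|\Gamma|)^b$ to $1-b/|\Gamma|$, which is no larger. After all replacements we have a uniform column. $\square$

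**Lemma 7** *Let $m$ be large and $2\le q\le\log_2m$. Suppose the defender survives $D$ rounds of the $q$-window game with entries bounded by $Z$. Then every scheme for $\mathcal K(P,r)$ that computes $c(e)$ with error less than $1/2$ on these rows and columns has size at least $\min(D,(m+1)^q/4)$.*

Proof: Suppose the size $S$ is smaller than both numbers. Let $\alpha_g(a)$ and $\beta_g(y)$ be the values of a gate or input $g$ on row $a$ and column $y$. By Lemma 4(a), the output has $\alpha_g(a)<\beta_g(y)$ for all $a,y$.

We discard some rows and columns, and assign to each remaining row a window $I_g(a)$ for every $g$. The window of an input is its scope.

First discard the rows that have an entry of $x$ outside $[Z,U-Z)$. They have measure at most $2mdZ/U=1/4$. For the other rows, realizing the defender's blocks in $\Gamma$ implies equality over the integers.

Next process the gates in order. Let $g$ have arguments $g',g''$, and let $\mathcal X_g,\mathcal Y_g$ be the rows and columns remaining just before $g$ is processed.

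*Rows.* A *witness* for $a\in\mathcal X_g$ is an $I$-dense set $X\subseteq\mathcal X_g$, with $|I|\le q$, such that $a\in X$, $a$ maximizes $\alpha_g$ on $X$, and the windows $I_{g'}$ and $I_{g''}$ are constant on $X$. If $a$ has a witness, fix one and put $I_g(a)=I$. Otherwise discard $a$.

The rows discarded at $g$ have measure less than $(m+1)^{-q}$. Indeed, there are at most $(m+1)^{2q}$ pairs of windows, so otherwise a set of discarded rows of measure at least $K^{-q}$ would share one pair. Lemma 6(a) gives a dense subset, which is a witness for its own maximizer of $\alpha_g$.

*Columns.* Discard $y\in\mathcal Y_g$ if, for some set $C$ of at most $q$ cells, a uniform column $y'$ satisfies

$$\Pr\big[y'\in\mathcal Y_g\text{ and }\beta_g(y')\ge\beta_g(y)\ \big|\ y'_C=y_C\big]\le e^{-m}.\tag{7}$$

Fix $C$ and its contents. Among the columns discarded for this reason, apply (7) to one with the least $\beta_g$. This shows that together they have conditional measure at most $e^{-m}$. So the columns discarded at $g$ have measure at most $(mr+1)^qe^{-m}$.

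At the end at least half the rows remain. Since $m$ is large and $q\le\log_2m$, the discarded columns have total measure less than $\frac12(m+1)^{-q}$.

*The challenger.* The challenger maintains a gate or input $g$, and a row $a$ and column $y$ that survived all processing up to and including $g$, such that

$$\alpha_g(a)<\beta_g(y),\quad\text{the window is }I_g(a),\quad\text{and }a,y\text{ realize the blocks on it.}\tag{8}$$

To start, let $g$ be the output. Some $I$ is the window of a set of remaining rows of measure at least $\frac12(m+1)^{-q}$. The challenger names $I$ and receives blocks $z$, which we extend by zero. Choose $\pi$ and $y$ uniformly, and put $x_u=y_{u,\pi(u)}-z_u$ in $\Gamma$. The row and the column are each uniform. With positive probability, the row lies in the chosen set and the column was not discarded. This establishes (8).

Suppose (8) holds at a gate $g$. Put $I=I_g(a)$, and let $X$ be the witness for $a$. The challenger names $I_{g'}\cup I_{g''}$, which is the same for all rows of $X$. The defender extends $z$, and we put zero blocks elsewhere.

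Let $C=\{(u,\pi(u)):u\in I\}$. Since $y$ survived, the probability in (7) exceeds $e^{-m}$. The event of Lemma 6(b) is independent of the cells in $C$. Hence there are $y'\in\mathcal Y_g$ and $a'\in X$ that realize $z$ on $V\setminus I$, with $y'_C=y_C$ and $\beta_g(y')\ge\beta_g(y)$. Since $a'_I=a_I$, they also realize $z$ on $I$. Moreover,

$$\alpha_g(a')\le\alpha_g(a)<\beta_g(y)\le\beta_g(y').$$

The gate is nondecreasing, so one of its arguments is strictly smaller on $a'$ than on $y'$. The challenger keeps that argument's window, and (8) holds again.

Within $S+1\le D$ rounds, (8) holds at an input. By Lemma 4(b) the defender has violated a constraint, a contradiction. $\square$

**Theorem 2** *There is an explicit family of BKBs, of unbounded size $N$, for which every propagation scheme that computes the cost-sharing value of the evidence with additive error less than $1/2$ has size $N^{\Omega(\log N)}$. This holds even if the weights are restricted to binary fractions that are at least 1 and have $O(\log^3N)$ bits.*

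Proof: Use $\mathcal K(P,r)$ with the matrix of Section 5.1. Here $m=2^d$ and $r=2m^2(m+1)^3$, so $N=2^{\Theta(d)}$. With $Z=R^{2d+2}$, all test weights have $O(d^3)$ bits. Lemmas 5 and 7 bound the size from below by

$$\min\big(\lfloor R/4q\rfloor,\ (m+1)^q/4\big)=2^{\Omega(d^2)}.\qquad\square$$

Since $1/\lambda=2^{d^3}$, the costs in these instances are at most $2^{O(d^3)}$. Theorem 1 applies to them with $B=O(\log^3N)$, so the two bounds match.

## 6 A LOWER BOUND FOR EXACT PROPAGATION

The hypercube is hard because its cycles lose cost very slowly. For exact evaluation, slowness is not needed.

Take an explicit family of connected cubic expanders [8]. Expansion gives $q=\Omega(m)$ such that deleting any set $I$ of at most $3q$ vertices leaves a component $D(I)$ with more than $m/2$ vertices. These components satisfy $D(I')\subseteq D(I)$ for $I\subseteq I'$. Put $P_{uv}=1/4$ on the edges, so that $\lambda=1/4$. The defender plays as the robber in the game of Seymour and Thomas [17].

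**Lemma 8** *For this $P$, the defender survives any given number of rounds, using entries in $\{0,\dots,Z\}$ for some finite $Z$.*

Proof: The defender maintains a walk $o=v_0,v_1,\dots,v_t$ whose end lies in $D(I)$, where $I$ is the window. An unvisited vertex has the zero block. A vertex last visited at time $\tau$ has a single nonzero entry, equal to $4^{\tau+1}$. It is the entry for $v_{\tau+1}$ if $\tau<t$, and an arbitrary entry if $\tau=t$.

We have $\bar z_o\ge4$, and $\bar z_{v_{\tau+1}}\ge4^{\tau+2}$ for $\tau<t$. So every violated constraint has $v_t$ in its scope.

When the challenger names $I'$, extend the walk inside $D(I)$ until it reaches $D(I\cup I')$. No block on $I$ changes, and all constraints inside $I\cup I'$ hold. The new end also lies in the large component for the next window. Each round adds at most $m$ steps, which bounds the entries. $\square$

Exactness lets us extract a challenger with only two values per RV. We make the mild assumption that the gate functions are Borel measurable.

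**Theorem 3** *There is an explicit family of BKBs, of unbounded size $N$, with bounded degrees and at most two values per RV, for which every propagation scheme with Borel gates that computes the cost-sharing value of the evidence exactly has size $2^{\Omega(N)}$.*

Proof: Use $\mathcal K(P,2)$, which has size $\Theta(m)$. Suppose an exact scheme has $S\le2^q$ gates. Take $Z$ from Lemma 8 for $S+1$ rounds.

Use real rows and columns with $U=1$. A column $\xi=(y,t)$ is a point of a unit cube. For each $\pi$, let $\xi|\pi$ be the row with this $\pi$, the same $t$, and $x_u=y_{u,\pi(u)}$. Its weights are at least those of $\xi$. With $\alpha_g,\beta_g$ as before, every gate therefore has

$$\alpha_g(\xi|\pi)\ge\beta_g(\xi).$$

Label $\xi$ by two items for each gate $g$. The first is the set $\Pi_g$ of maps $\pi$ for which equality holds. The second is a rational $\rho_g$ such that

$$\beta_g(\xi)<\rho_g<\alpha_g(\xi|\pi)\qquad\text{for all }\pi\notin\Pi_g.\tag{9}$$

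There are countably many labels, and the points that fit a given label form a Borel set. One such set has positive measure. By the Lebesgue density theorem, it contains a grid

$$\Lambda=\xi^0+\epsilon\{0,\dots,Z\}^{6m+1}$$

for some $\epsilon>0$. Fix its label.

Let $g$ be a gate with $\Pi_g\neq\emptyset$, and let $I_g$ be the set of vertices on which all maps in $\Pi_g$ agree. For every $\pi\in\Pi_g$, the function $\beta_g$ on $\Lambda$ depends only on $t$ and the cells selected by $\pi$. Since $\Lambda$ is a product set, $\beta_g$ depends only on $t$ and the cells selected by *all* these maps. There is one such cell for each vertex of $I_g$.

If $|I_g|>q$, then $|\Pi_g|<2^{m-q}$. As $S\le2^q$, some $\pi$ belongs to none of these sets $\Pi_g$. Fix this $\pi$. Give gate $g$ the window $I_g$ if $\pi\in\Pi_g$, and the empty window otherwise. The window of an input is its scope. All windows have at most $q$ vertices.

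For blocks $z$ with entries in $\{0,\dots,Z\}$, obtain $\xi^z\in\Lambda$ from $\xi^0$ by adding $\epsilon z_u$ to each cell $(u,\pi(u))$ and adding $\epsilon$ to $t$. Say that $g$ *separates* $z$ if

$$\alpha_g(\xi^0|\pi)<\beta_g(\xi^z).$$

We have four facts:

1. The output separates every $z$, by exactness and Lemma 4(a).
2. If a gate separates $z$, so does one of its arguments.
3. Whether a gate separates $z$ depends only on the blocks in its window. For $\pi\in\Pi_g$ this was shown above. For $\pi\notin\Pi_g$, (9) shows that the gate separates nothing.
4. If an input separates $z$, then $z$ violates its constraint, by Lemma 4(b).

The challenger first names the window of the output. At each gate it then names the windows of the two arguments, and keeps the window of one that separates the defender's blocks, extended by zero. Within $S+1$ rounds it reaches an input. This contradicts Lemma 8, so $S>2^q=2^{\Omega(N)}$. $\square$

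For these instances, (5) is an MDP with discount factor $3/4$ and eight actions per state. Ordinary propagation converges geometrically, and policy iteration solves them exactly in strongly polynomial time [19]. Policy iteration escapes the bound because it compares costs and then changes which equations it solves.

## 7 CONCLUSION

On acyclic graphs, cost-sharing is computed by a propagation scheme of linear size. With cycles, the worst-case size becomes $N^{\Theta(\log N)}$ for approximate evaluation and $2^{\Theta(N)}$ for exact evaluation. The move away from propagation in [18] was therefore necessary: no monotone scheme has polynomial size on all BKBs. On the other hand, monotone updates with logarithmically many nested guesses already remove the exponential dependence of value iteration on the length of the input. Both conclusions hold for MDPs as well.

Theorem 2 concerns additive error in the cost, which corresponds to a constant factor in the associated probability estimate. We have not determined whether a polynomial-size scheme can approximate the cost itself within a constant factor.
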